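# A Short Proof of the Representer Theorem for Hard Holonomic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the representer theorem of Gnecco, Gori, Melacci, and Sanguineti for learning from hard holonomic constraints. The theorem concerns local minimizers of class $\mathcal C^{2k}$ of a quadratic functional of order $k$, under constraints of class $\mathcal C^{k+1}$ whose active gradients are linearly independent. Admissible variations are generated by an ordinary differential equation along the basis dual to these gradients. This one construction yields the multipliers, their signs, and complementary slackness, for bilateral and unilateral constraints together. It rests on Picard iteration, and uses neither the Implicit Function Theorem nor any multiplier rule. When the constraints act on the whole space and a Green function exists in $\mathcal W^{k,2}$, the minimizer is recovered by convolution from the overall constraint reaction. The expansion into the contributions of the single constraints follows whenever its terms are defined, and an example shows that this proviso, tacit in the original statement, is necessary.

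**Keywords:** learning from constraints, support constraint machines, representer theorems, holonomic constraints, Lagrange multipliers, Picard iteration.

## 1. Introduction

### 1.1 Motivations

In the theory of Support Constraint Machines (Gnecco et al. (2015)), an agent looks for the smoothest vector-valued function compatible with its knowledge of the environment. Unlike a training set, such knowledge may involve a continuum of inputs, as in a *holonomic* constraint $\phi(x,f(x))=0$ or $\phi(x,f(x))\ge0$ imposed on an open set. The central result of the theory, Theorem 18 of that paper, describes the optimal solutions under such constraints. Each constraint exerts a *reaction* parallel to its gradient, and the solution is obtained by convolving the reactions with a Green function.

The difficulty in the proof is to find enough variations that satisfy nonlinear constraints exactly, at every input, while controlling their derivatives up to the order $k$. Our aim is to obtain these variations without solving the constraint equations.

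### 1.2 Overview of the main result

The original proof splits the components of $f$ into free and dependent ones, and solves for the latter by the Implicit Function Theorem. A technical result (Lemma 33 therein) expands the correction, and each of its derivatives up to the order $k$, with uniform second-order remainders. The multipliers are defined from one block of equations and checked against the other. Their sign requires a second implicit construction.

We move the value $f(x)$ along a vector field that changes at most one active constraint. This simplifies three parts of the argument.

- **Admissibility** follows from the chain rule, since each active constraint is constant or nondecreasing along the motion.
- **No derivative of the variation has to be expanded.** As the functional is quadratic, a bound of order $t$ on the variation at time $t$ is enough. Such a bound is visible on the Picard iterates, which are integrals over $[0,t]$.
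- **One inequality** gives the existence of the multipliers, their sign, and their vanishing on inactive constraints.

Theorem 3 below contains all three items of the original theorem, under no additional hypothesis other than that the convolutions in its expansion exist (see Section 4). The proof also allows mixtures of bilateral and unilateral constraints, gives continuous multipliers, and does not use the assumed invertibility of the differential operator.

### 1.3 Related literature

The closest work is Gnecco et al. (2015), which contains the only earlier proof of the complete statement known to us. For first-order functionals and bilateral constraints, the multiplier rule is classical and is usually proved by solving the constraints locally (Gelfand and Fomin (1963); Giaquinta and Hildebrandt (1996), Chapter 2). Another route goes through the multiplier theorem in Banach spaces, which depends on an infinite-dimensional inverse function theorem (Luenberger (1969), Chapter 9). Campos et al. (2010) apply a theorem of this kind to higher-order problems.

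The individual devices that we combine are known. Feasible arcs are built from differential equations in nonlinear programming (Fiacco and McCormick (1968); Bazaraa et al. (2006), Chapter 4), and variations generated by flows are standard in geometric variational calculus (e.g., Campos et al. (2010), Section 4). A family of vectors dual to the constraint gradients is used by May (2020) for finitely many scalar constraints. For finite-dimensional problems there are also proofs free of the Implicit Function Theorem, such as those of McShane (1973) and Birbil et al. (2007). Bounding iterates in a strong norm while letting them converge in a weak one is a familiar technique for evolution equations (Majda (1984), Chapter 2). Finally, the reproducing property of Green functions, which we reprove, is studied by Fasshauer and Ye (2011) and Gnecco et al. (2013).

Section 2 fixes the setting, and Section 3 states and proves the theorem. Section 4 examines the convergence of the single terms of the expansion, and Section 5 concludes. The Appendix proves the estimate on the Picard iterates.

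## 2. Learning from hard holonomic constraints

We adopt the setting of Gnecco et al. (2015). The domain $\mathcal X$ is either $\mathbb R^d$ or a bounded connected open set with Lipschitz boundary, and $k>d/2$ is an integer. By the Sobolev Embedding Theorem, $\mathcal W^{k,2}(\mathcal X)$ embeds continuously into the bounded continuous functions, and we always use continuous representatives. A prime denotes transposition, and the subscript in $\mathcal C_0^k$ indicates compact support.

**Definition 1** [TASK SPACE AND PARSIMONY INDEX] *The task space is $\mathcal F:=\mathcal W^{k,2}(\mathcal X)^n$. Let $P_s:=\sum_{|\alpha|\le k}c_{s,\alpha}D^\alpha$, $s=0,\dots,l-1$, have real constant coefficients, and let $P_s^\star:=\sum_{|\alpha|\le k}(-1)^{|\alpha|}c_{s,\alpha}D^\alpha$. Given $\gamma_1,\dots,\gamma_n>0$, we set*

$$
L:=\sum_sP_s^\star P_s,\qquad \langle Pu,Pv\rangle:=\sum_s\int_{\mathcal X}P_su\,P_sv\,dx,\qquad \mathcal E(f):=\sum_{j=1}^n\gamma_j\langle Pf_j,Pf_j\rangle .
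$$

Operations on vectors are componentwise, so $(\gamma Lf)_j=\gamma_jLf_j$ and $(\gamma^{-1}g*w)_j=\gamma_j^{-1}g*w_j$. If $u\in\mathcal C^{2k}(\mathcal X)$, and $v\in\mathcal W^{k,2}(\mathcal X)$ has compact support in $\mathcal X$, then

$$
\langle Pu,Pv\rangle=\int_{\mathcal X}(Lu)\,v\,dx. \tag{1}
$$

This is integration by parts for smooth $v$, and the general case follows by mollifying $v$.

**Definition 2** [HARD HOLONOMIC CONSTRAINTS] *For $i=1,\dots,m$, let $\mathcal X_i\subseteq\mathcal X$ be open and $\phi_i\in\mathcal C^{k+1}(\mathcal X_i\times\mathbb R^n)$. The $i$-th constraint requires either $\phi_i(x,f(x))=0$ on $\mathcal X_i$ (bilateral), or $\phi_i(x,f(x))\ge0$ on $\mathcal X_i$ (unilateral). A function $f\in\mathcal F$ is admissible if it satisfies all the constraints. An admissible $f^o$ is a constrained local minimizer if $\mathcal E(f)\ge\mathcal E(f^o)$ for all admissible $f$ close enough to $f^o$ in $\mathcal F$. The $i$-th constraint is then called active at $x$ if $x\in\mathcal X_i$ and $\phi_i(x,f^o(x))=0$.*

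We write $\nabla_f\phi_i$ for the gradient in the second argument. By $\hat{\mathcal X}$ we mean any open subset of $\mathcal X$ such that each $\mathcal X_i$ either contains $\hat{\mathcal X}$ or is disjoint from it.

A *free-space Green function* of $L$ is a distributional solution of $Lg=\delta$ on $\mathbb R^d$. Since the reactions need not decay, we specify the meaning of convolution. Fix $\zeta\in\mathcal C_0^\infty(\mathbb R^d)$ with $0\le\zeta\le1$ and $\zeta=1$ near the origin, and let $\zeta_R(y):=\zeta(y/R)$. By the Leibniz rule and dominated convergence, $\zeta_Rv\to v$ in $\mathcal W^{k,2}(\mathbb R^d)$ as $R\to\infty$, for every $v$ in that space. For $g\in\mathcal W^{k,2}(\mathbb R^d)$ and continuous $w$, we put

$$
(g*w)(x):=\lim_{R\to\infty}\int_{\mathbb R^d}\zeta_R(y)\,g(x-y)\,w(y)\,dy \tag{2}
$$

whenever the limit exists and is finite. This includes both usual readings. It equals the ordinary convolution integral when the latter converges absolutely, and it equals the duality pairing of $w$ with $g(x-\cdot)$ when $w$ belongs to the dual of $\mathcal W^{k,2}(\mathbb R^d)$.

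## 3. The representer theorem

**Theorem 3** [REPRESENTER THEOREM FOR HARD HOLONOMIC CONSTRAINTS] *Let $f^o\in\mathcal C^{2k}(\mathcal X,\mathbb R^n)$ be a constrained local minimizer of $\mathcal E$. Suppose that, at every $x\in\hat{\mathcal X}$, the gradients $\nabla_f\phi_i(x,f^o(x))$ of the constraints active at $x$ are linearly independent.*

*(i) There are continuous functions $\lambda_1,\dots,\lambda_m:\hat{\mathcal X}\to\mathbb R$ such that, on $\hat{\mathcal X}$,*

$$
\gamma Lf^o(x)+\sum_{i=1}^m\lambda_i(x)\,1_{\mathcal X_i}(x)\,\nabla_f\phi_i(x,f^o(x))=0. \tag{3}
$$

*(ii) Let $\mathcal X_i=\hat{\mathcal X}=\mathcal X=\mathbb R^d$ for all $i$, and let $L$ have a free-space Green function $g\in\mathcal W^{k,2}(\mathbb R^d)$. Define the reactions $\omega_i:=-\lambda_i\nabla_f\phi_i(\cdot,f^o(\cdot))$. Then the convolution of $g$ with $\sum_i\omega_i$ exists everywhere, and*

$$
f^o=\gamma^{-1}g*\sum_{i=1}^m\omega_i. \tag{4}
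$$

*In particular, at every point where its $m$ terms are defined, one has the expansion*

$$
f^o=\sum_{i=1}^m\gamma^{-1}g*\omega_i. \tag{5}
$$

*(iii) The multiplier $\lambda_i$ of each unilateral constraint is non-positive, and it vanishes wherever that constraint is not active.*

**Proof.** Let $\omega:=\gamma Lf^o$, which is a continuous function.

(i) and (iii). Fix $x_0\in\hat{\mathcal X}$, and number the constraints so that the ones active at $x_0$ are the first $r$ (possibly $r=0$). Put $a_i(x,u):=\nabla_f\phi_i(x,u)$ for $i\le r$. Choose constant vectors $a_{r+1},\dots,a_n$ that complete these to a basis of $\mathbb R^n$ at the point $(x_0,f^o(x_0))$. By continuity, this point has an open neighborhood $\mathcal U\subseteq\hat{\mathcal X}\times\mathbb R^n$ on which $a_1,\dots,a_n$ is still a basis and all the other constraint functions defined on $\hat{\mathcal X}$ are positive.

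Let $b_1,\dots,b_n$ be the dual basis, so that $a_i\cdot b_q=\delta_{iq}$ on $\mathcal U$. By Cramer's rule, each $b_q$ is of class $\mathcal C^k$. On the open neighborhood $\mathcal N:=\{x:(x,f^o(x))\in\mathcal U\}$ of $x_0$ we have

$$
\omega(x)=\sum_{q=1}^n\mu_q(x)\,a_q(x,f^o(x)),\qquad \mu_q(x):=\omega(x)\cdot b_q(x,f^o(x)). \tag{6}
$$

Call a pair $(q,\sigma)$ *allowed* if either $q>r$ and $\sigma=\pm1$, or $q\le r$, the $q$-th constraint is unilateral, and $\sigma=1$. We claim that

$$
\sigma\mu_q(x_0)\ge0\quad\text{for every allowed pair }(q,\sigma). \tag{7}
$$

Take a non-negative $\theta\in\mathcal C_0^\infty(\mathcal U)$, and let $V:=\sigma\theta b_q$, extended by zero. For each $x\in\mathcal X$, solve

$$
\partial_tf_t(x)=V(x,f_t(x)),\qquad f_0(x)=f^o(x).
$$

By Lemma 5 in the Appendix, the solution exists for all $t$, the difference $h_t:=f_t-f^o$ is continuous and supported in a fixed compact subset of $\hat{\mathcal X}$, and, as $t\to0^+$,

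$$
h_t/t\to V(\cdot,f^o(\cdot))\ \text{ uniformly},\qquad \|h_t\|_{\mathcal F}=O(t). \tag{8}
$$

The function $f_t$ satisfies all the constraints for $t\ge0$. Indeed, by uniqueness, a trajectory that meets a zero of $V$ is constant. Hence $f_t(x)=f^o(x)$ for $x\notin\mathcal N$. For $x\in\mathcal N$, the point $(x,f_t(x))$ stays in $\mathcal U$, where only the first $r$ constraints need checking. For these,

$$
\partial_t\,\phi_i(x,f_t(x))=(a_i\cdot V)(x,f_t(x))=\sigma\,\theta(x,f_t(x))\,\delta_{iq}.
$$

So each of them keeps its value, except possibly a unilateral one, whose value does not decrease.

For small $t>0$, local minimality and (1) now give

$$
0\le\mathcal E(f^o+h_t)-\mathcal E(f^o)=2\int_{\mathcal X}\omega\cdot h_t\,dx+\mathcal E(h_t).
$$

By (8), $\mathcal E(h_t)=O(t^2)$. Dividing by $2t$ and letting $t\to0^+$, we obtain

$$
0\le\int_{\mathcal N}\theta(x,f^o(x))\,\sigma\mu_q(x)\,dx.
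$$

If $\sigma\mu_q(x_0)$ were negative, this would fail for any $\theta$ that is positive at $(x_0,f^o(x_0))$ and supported close enough to that point. This proves (7).

By (7), $\mu_q(x_0)=0$ for $q>r$, and $\mu_q(x_0)\ge0$ for each unilateral constraint $q\le r$. Set $\lambda_i(x_0):=-\mu_i(x_0)$ for the constraints active at $x_0$, and $\lambda_i(x_0):=0$ for all the others. Then (6) is equation (3) at $x_0$, and (iii) holds there. As $x_0$ is arbitrary, this defines the multipliers on $\hat{\mathcal X}$.

To check continuity, note that only the first $r$ constraints can be active on $\mathcal N$, so the other multipliers vanish there. For $i\le r$, the scalar product of (3) with $b_i(x,f^o(x))$ shows that $\lambda_i$ equals the continuous function $-\mu_i$ on all of $\mathcal N$.

(ii) Fix $x$, and let $g_x:=g(x-\cdot)$. For $u\in\mathcal C_0^\infty(\mathbb R^d)$, the definition of weak derivative and the constancy of the coefficients of $L$ give

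$$
\langle Pu,Pg_x\rangle=\int_{\mathbb R^d}(Lu)\,g_x\,dy=((Lg)*u)(x)=u(x).
$$

The first and last members depend continuously on $u\in\mathcal W^{k,2}(\mathbb R^d)$, so by density they agree on that whole space. Applying (1) with $v=\zeta_Rg_x$, we get for each component

$$
\int_{\mathbb R^d}\zeta_R\,g_x\,Lf_j^o\,dy=\langle Pf_j^o,P(\zeta_Rg_x)\rangle\ \xrightarrow[R\to\infty]{}\ \langle Pf_j^o,Pg_x\rangle=f_j^o(x).
$$

Thus $f^o=\gamma^{-1}g*\omega$. Since $\omega=\sum_i\omega_i$ by (3), this is (4), and (5) follows from the linearity of (2). ■

**Remark 4** Theorem 18 of Gnecco et al. (2015) requires the Jacobian of the active constraints with respect to suitably chosen components of $f$ to be nonsingular. This is equivalent to the linear independence assumed above. Its items (i) and (ii) are the case of Theorem 3 in which all constraints are bilateral, and its item (iii) is the case in which all are unilateral. Its further hypotheses, that $m<n$ and that $L$ is invertible, have not been used.

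## 4. A case study: reactions that cancel

The original statement writes the expansion (5) without discussing whether its terms exist. Their existence does not follow from the other hypotheses, because nearly parallel gradients can produce large reactions that cancel in the sum.

Let $d=k=1$, $n=3$, $\gamma_j=1$, $P_0=1$, and $P_1=d/dx$. Then $L=1-d^2/dx^2$ is invertible from $\mathcal W^{1,2}(\mathbb R)$ onto its dual, and it has the Green function $g(x)=\frac12e^{-|x|}\in\mathcal W^{1,2}(\mathbb R)$. Impose on $\mathbb R$ the bilateral constraints given by

$$
\phi_1(x,u):=u_1,\qquad \phi_2(x,u):=u_1+e^{-2x^2}\big(u_2-e^{-x^2}\big).
$$

Their gradients are independent everywhere. The constraints force $f_1=0$ and $f_2=e^{-x^2}$, so the minimizer is the smooth function $f^o=[0,e^{-x^2},0]'$. Since $Lf^o=[0,(3-4x^2)e^{-x^2},0]'$, equation (3) determines the reactions:

$$
\omega_1(x)=(4x^2-3)e^{x^2}\,[1,0,0]',\qquad \omega_2(x)=-(4x^2-3)e^{x^2}\,[1,e^{-2x^2},0]'.
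$$

At every point, the first components of $g*\omega_1$ and $g*\omega_2$ diverge to $+\infty$ and $-\infty$, respectively. So the proviso attached to (5) cannot be removed, whereas (4) remains valid.

## 5. Conclusions and open issues

For hard holonomic constraints, the Lagrange multipliers are, up to sign, the coordinates of $\gamma Lf^o$ in a basis that contains the active gradients. Each coordinate can be tested separately by flowing along the corresponding dual vector. This is why bilateral, unilateral, and inactive constraints are all handled by the same inequality.

We have not addressed the companion theorems of Gnecco et al. (2015) on isoperimetric, pointwise, soft, and mixed hard/soft constraints. We have also kept the original assumption $f^o\in\mathcal C^{2k}$, which can fail in unilateral problems. Since the flow itself makes sense for any continuous $f^o$, it is natural to ask how far the argument extends to less regular minimizers, whose multipliers would be distributions.

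## Appendix A. A technical lemma

We use Picard's theorem in the following form (Hartman (2002), Chapter II). If $W:\mathbb R^n\to\mathbb R^n$ is bounded and Lipschitz, then $\dot y=W(y)$, $y(0)=0$ has a unique solution, defined on $\mathbb R$. The iterates $y^{(0)}:=0$, $y^{(\nu+1)}(t):=\int_0^tW(y^{(\nu)}(\tau))\,d\tau$ converge to it uniformly on each bounded interval, at a rate depending only on the interval, the bound, and the Lipschitz constant.

**Lemma 5** *Let $k\ge1$, $f\in\mathcal C^k(\mathcal X,\mathbb R^n)$, and $V\in\mathcal C_0^k(\mathcal X\times\mathbb R^n,\mathbb R^n)$. Let $K$ be the projection of the support of $V$ on $\mathcal X$. For each $x$, the problem $\partial_tf_t(x)=V(x,f_t(x))$, $f_0(x)=f(x)$ has a unique solution, defined for all $t$. The function $h_t:=f_t-f$ is continuous and vanishes outside $K$. Moreover, as $t\to0^+$:*

*(i) $h_t/t\to V(\cdot,f(\cdot))$ uniformly;*

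*(ii) $h_t\in\mathcal F$ and $\|h_t\|_{\mathcal F}=O(t)$.*

**Proof.** The field $V$ is bounded by some $B$ and is Lipschitz in its second argument with some constant $\Lambda$, both independent of $x$. By Picard's theorem, the solution exists and is unique, and $h_t$ is the uniform limit of the continuous functions

$$
h_t^{(0)}:=0,\qquad h_t^{(\nu+1)}(x):=\int_0^tV\big(x,f(x)+h_\tau^{(\nu)}(x)\big)\,d\tau, \tag{9}
$$

which vanish outside $K$.

(i) We have $h_t(x)=\int_0^tV(x,f(x)+h_\tau(x))\,d\tau$. Hence $|h_\tau|\le B\tau$, and so $|h_t(x)/t-V(x,f(x))|\le\Lambda Bt$.

(ii) Let $\|h\|_{\mathcal C^k}:=\max_{|\alpha|\le k}\sup_{\mathcal X}|D^\alpha h|$. Each derivative of order at most $k$ of $x\mapsto V(x,f(x)+h(x))$ vanishes outside the compact set $K$. By the chain rule, it is a fixed polynomial in the derivatives of $V$, $f$, and $h$ of order at most $k$. So there is $M>0$ such that, for $h$ of class $\mathcal C^k$,

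$$
\|h\|_{\mathcal C^k}\le1\quad\Longrightarrow\quad\|V(\cdot,f+h)\|_{\mathcal C^k}\le M.
$$

Differentiating (9) under the integral sign, we find by induction on $\nu$ that the $x$-derivatives of $h_t^{(\nu)}$ up to the order $k$ are jointly continuous in $(t,x)$, and that

$$
\|h_t^{(\nu)}\|_{\mathcal C^k}\le Mt\le1\qquad\text{for }0\le t\le1/M.
$$

For such $t$, every $|\alpha|\le k$, and every $\eta\in\mathcal C_0^\infty(\mathcal X,\mathbb R^n)$, it follows that

$$
\Big|\int_{\mathcal X}h_t\cdot D^\alpha\eta\,dx\Big|=\lim_{\nu\to\infty}\Big|\int_KD^\alpha h_t^{(\nu)}\cdot\eta\,dx\Big|\le Mt\,\mathrm{vol}(K)^{1/2}\,\|\eta\|_{\mathcal L^2}.
$$

By the Riesz Representation Theorem, the weak derivative $D^\alpha h_t$ belongs to $\mathcal L^2$ and has norm at most $Mt\,\mathrm{vol}(K)^{1/2}$. ■
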